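\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\av}{av}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}

\title{Sharp Limits on the Power of Cram\'er-von Mises Tests for Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far Cram\'er-von Mises (CvM) tests of conditional moment inequalities can be improved by redesigning them. The $L_p$ exponent is fixed, while the nonnegative instruments, weights and integrating measure may depend arbitrarily on the sample size and the covariates. The setting is a regression model with $d$ uniform covariates, iid symmetric errors satisfying regularity conditions, and an unknown contact point of order $\gamma$. With least favorable critical values, the best rate is $n^{-\gamma/(2\gamma+d+2d/p)}$. I find the sharp constant, which an Epanechnikov kernel attains in the quadratic case. For these critical values, I also find the exact logarithmic cost of not knowing $\gamma$, and show that the Kolmogorov-Smirnov rate can be matched only on a set of contact points of packing dimension zero. With moment selection, modeled as any critical value that bounds an oracle's with high probability, the best minimax rate is $n^{-\gamma/(2\gamma+d+d/p)}$. Moment selection can thus remove exactly half of the penalty $2d/p$.
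\end{abstract}

\section{Introduction}

Suppose that a parameter $\theta$ is restricted only by
\begin{align*}
E(m(W_i,\theta)|X_i)\ge 0\quad a.s.,
\end{align*}
where $(X_i,W_i)$, $i=1,\ldots,n$, are iid and $X_i\in\mathbb{R}^d$. A confidence region collects the values of $\theta$ at which a test accepts this restriction, so its size depends on how small a violation the test can detect. Most tests start from sample moments formed with nonnegative instruments. A Kolmogorov-Smirnov (KS) statistic looks at the most negative one. A Cram\'er-von Mises (CvM) statistic integrates the $p$th power of their negative parts.

\citet{a18} computed the local power of three families of CvM tests when the conditional mean touches zero at isolated points and grows like the $\gamma$th power of the distance from them. All three lose a polynomial factor relative to the rate $(\log n/n)^{\gamma/(2\gamma+d)}$ of variance weighted KS tests. In his calculations, the instruments are generated by one kernel. They either share a bandwidth or are integrated against a fixed measure with a bounded continuous density, and the critical value has the order of the least favorable one. He remarks, without proof, that KS statistics should stay ahead under other measures. This leaves open how much of the loss comes from these choices and how much from integration itself.

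I answer this question by optimizing over all instruments, weights and measures that depend on $n$ and the covariates. The model, a submodel of interval regression, has uniform covariates and iid symmetric errors. The negative results carry over to any class of distributions that contains it, while the matching constructions and constants are proved for this model. There are four main findings.
\begin{enumerate}
\item With least favorable critical values, no CvM test improves on Armstrong's optimized kernel rate $r_n=n^{-\gamma/(2\gamma+d+2d/p)}$ uniformly in the contact point. There is a constant $a_*$ such that violations of depth $ar_n$ can be detected uniformly if $a>a_*$ and cannot if $a<a_*$. In the quadratic case, $a_*$ and an optimal instrument have closed forms.
\item With these critical values, faster rates are confined to small sets of contact points. The term $2d/p$ can be lowered to $2q/p$ on any set of packing dimension less than $q$, and on no set of dimension greater than $q$.
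\item With these critical values, one CvM test attains the best exponent for all $\gamma$ in a compact interval. The exact cost is that $n$ is replaced by $n/(\log n)^{2/p}$.
\item Among critical values that bound an oracle's with high probability, the best minimax rate is $n^{-\gamma/(2\gamma+d+d/p)}$. A feasible critical value attains it, and the oracle itself cannot beat it.
\end{enumerate}
Table \ref{tab} compares the exponents.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
Test & $\Delta$ & $p=1$ & $p=2$\\\hline
CvM, bounded weights \citep{a18} & $d+2(d+1)/p$ & $1/5$ & $1/4$\\
CvM, variance weights \citep{a18} & $2(d+1)/p$ & $2/9$ & $2/7$\\
CvM, kernel with best bandwidth \citep{a18} & $2d/p$ & $2/7$ & $1/3$\\\hline
Best CvM, least favorable (Theorem \ref{lf_thm}) & $2d/p$ & $2/7$ & $1/3$\\
Best CvM, moment selection (Theorem \ref{sel_thm}) & $d/p$ & $1/3$ & $4/11$\\\hline
KS, variance weights (up to a logarithm) & $0$ & $2/5$ & $2/5$
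\end{tabular}
\caption{Rates $n^{-\gamma/(2\gamma+d+\Delta)}$. The last two columns give the exponent for $d=1$, $\gamma=2$.}\label{tab}
\end{table}

The rest of this section defines the statistics and reviews earlier work. Section \ref{intuition_sec} explains the ideas informally, Section \ref{assump_sec} gives the assumptions, and Section \ref{results_sec} states the results. Section \ref{concl_sec} lists what remains open. Auxiliary results and proofs are in the appendices.

\subsection{Definition of Test Statistics}

Fix the value of $\theta$ being tested, take $m$ to be scalar, and write $Y_i=m(W_i,\theta)$, $Y=(Y_1,\ldots,Y_n)'$ and $X=(X_1,\ldots,X_n)$. An instrument matters only through its values at the sample points. After normalization, it is an element of
\begin{align*}
\mathcal{G}=\{g\in\mathbb{R}^n: g_i\ge 0\text{ for all }i,\ \|g\|=1\},
\end{align*}
where $\|\cdot\|$ is the Euclidean norm. Let $p\in[1,\infty)$ be fixed and let $t_+=\max\{t,0\}$. A \emph{CvM statistic} and the associated \emph{CvM test} are
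\begin{align}\label{stat_eq}
Q_n=\int_{\mathcal{G}}(-g'Y)_+^p\,d\mu_n(g),\qquad \phi_n=1\{Q_n>\hat c_n\},
\end{align}
where $\mu_n$ is any probability measure on $\mathcal{G}$ that depends measurably on $X$.

Weights that depend on $X$ can be absorbed into $\mu_n$, and a finite total mass can be absorbed into $\hat c_n$. Thus (\ref{stat_eq}) includes the $p$th powers of the bounded weight and kernel statistics in \citet{a18}, and of the statistic weighted by the true conditional standard deviation. It also allows singular measures, nearest neighbor weights, and instruments with irregular or disconnected supports. It does not allow instruments chosen using $Y$.

\subsection{Related Literature}

CvM tests for this problem were developed by \citet{as13} and \citet{lsw13,lsw18}. KS tests and their rates were studied by \citet{clr13}, \citet{a14a,a15}, \citet{ac16} and \citet{c18}, with related results for Gaussian white noise in \citet{ds01}. The closest work is \citet{a18}. His Theorem 4.5 contains the rate $r_n$ and the drift calculation for a given kernel, which I reuse in Theorem \ref{lf_thm}(ii). \citet{clr13} exhibit local alternatives against which the CvM test of \citet{as13} has trivial power. These power calculations concern specified statistics, whereas the bounds here hold for all statistics of the form (\ref{stat_eq}). Bounds over all tests, as in \citet{c18}, cannot give them, since they stop at the KS rate.

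Both exponents have precedents for unweighted norms of $N$ independent normal coordinates. \citet{a14b} computes the minimax power of one-sided $L_p$ tests with least favorable critical values. For two-sided $p$-norm tests, a single nonzero coordinate must exceed the order $N^{1/(2p)}$ to be detected consistently \citep{is03,kp23}. Here the instrumented moments overlap in arbitrary ways, and $Q_n$ need not have a limit distribution. The idea of counting the alternatives against which a test can be powerful appears, for a different problem, in \citet{j00}. The kernel in Theorem \ref{epan_thm} comes from reducing a new variational problem to the classical one of \citet{e69}.

\section{Intuition for the Results}\label{intuition_sec}

This section is heuristic. A violation of depth $b$ at a contact point of order $\gamma$ has width $h=b^{1/\gamma}$. An instrument matched to it has a $t$-statistic of order $S=b\sqrt{nh^d}$. There are about $N=h^{-d}$ possible locations, so a measure that treats them equally adds $S^p/N$ to $Q_n$.

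A least favorable critical value has order one. Most moments are slack under the alternative, so the signal must reach this level unaided. This requires $S^p\gtrsim N$, which gives $r_n$. An oracle who knows the slackness can lower the critical value. The hard case is then a conditional mean that is zero outside the violation. There the signal must exceed the fluctuations of $Q_n$, which have order $N^{-1/2}$. This requires $S^p\gtrsim\sqrt N$, which halves the penalty.

Two observations extend this reasoning to arbitrary instruments. First, every nonnegative instrument has a location, namely the median of the covariates weighted by that instrument. Its mean is positive unless the contact point is within $O(h)$ of this median. Second, suppose that $Q_n=R+L$, where both terms increase as the outcomes decrease and $L\ge t$ with probability about $1/2$. The events $\{R>c-t\}$ and $\{L\ge t\}$ are positively correlated, so $P(R>c-t)$ is at most about $2P(Q_n>c)$. Hence a level $\alpha$ test that loses $L$ to slack moments and gains less than $t$ from the violation has power at most about $2\alpha$. This takes the place of a limit distribution.

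\section{Assumptions}\label{assump_sec}

\subsection{Conditions on the Data Generating Process}

The following two assumptions are maintained throughout.

\begin{assumption}\label{dgp_assump}
$Y_i=f(X_i)-\xi_i$, where $f$ is bounded and measurable and the $X_i$ are iid uniform on $[0,1]^d$. The $\xi_i$ are iid, independent of $X$, symmetric about zero and sub-Gaussian with variance one. They have an absolutely continuous density with Fisher information $\mathcal{I}<\infty$.
\end{assumption}

The error law is fixed. It may be normal, or bounded with a squared cosine density. Write $P_f$ and $E_f$ for probability and expectation under $f$. The null hypothesis is $f\ge 0$.

\begin{assumption}\label{shape_assump}
The function $\Psi:\mathbb{R}^d\to[0,\infty)$ is continuous and positive away from the origin. For some $\gamma>0$, it satisfies $\Psi(tu)=t^\gamma\Psi(u)$ for all $t\ge 0$ and all $u$.
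\end{assumption}

Let $\Z=[1/4,3/4]^d$, with volume $|\Z|$, and let $\av$ denote the average over $z$ uniform on $\Z$. For $b>0$, define
\begin{align*}
f_{z,b}(x)=\Psi(x-z)-b,\qquad \mathcal{F}(b)=\{f: f\le f_{z,b}\text{ for some }z\in\Z\}.
\end{align*}

The functions $f_{z,b}$ are local alternatives of the kind studied by \citet{a18}. In the interval regression model $E(W_i^L|X_i)\le(1,X_i')\theta\le E(W_i^H|X_i)$, take $W_i^H=\Psi(X_i-z)-\xi_i$ and $W_i^L=\min\{W_i^H,-1\}$. This distribution does not change with $n$, and $\theta_0=0$ is on the boundary of the identified set. With bounded errors, his Assumptions 3.5 and 3.6 hold. At $\theta=(b,0,\ldots,0)'$, the upper moment function has conditional mean $f_{z,b}$. The lower one is always positive and adds nothing to a CvM statistic.

The sets $\mathcal{F}(b)$ connect the results to smoothness classes. If $\Psi(u)=L\|u\|^\gamma$ with $\gamma\le1$, consider the functions with H\"older exponent $\gamma$, constant $L$ and $\min_{\Z}f\le-b$. If $\Psi(u)=u'Vu/2$, consider those with Hessian between $-V$ and $V$ whose minimum is at most $-b$ and is attained in $\Z$. Each class contains all the $f_{z,b}$ and is contained in $\mathcal{F}(b)$.

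\subsection{Assumptions on Critical Values}

Some restriction on $\hat c_n$ is needed, since any nonrandomized test can be written as $1\{Q_n>\hat c_n\}$. Fix $\alpha\in(0,1/2)$. An \emph{oracle critical value} assigns to each $f_0\ge0$ a function $c_n(f_0)$ of $X$ such that
\begin{align*}
P_{f_0}(Q_n>c_n(f_0))\le\alpha.
\end{align*}
The exact $1-\alpha$ quantile of $Q_n$ under $f_0$ is an example, with or without conditioning on $X$. Since $Q_n$ is nonincreasing in $Y$, the value $c_n(0)$ is valid under every null.

Each of the following conditions is required to hold for some oracle critical value. In each theorem, the supremum runs only over the alternatives appearing in that theorem.

\begin{assumption}[least favorable]\label{lf_assump}
$\sup_f P_f(\hat c_n<c_n(0)-\eta_n)\to0$ for some constants $0\le\eta_n\to0$.
\end{assumption}

\begin{assumption}[selection with a fixed margin]\label{pad_assump}
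$\sup_f P_f(\hat c_n<c_n(f_+)+\eta)\to0$ for some constant $\eta>0$.
\end{assumption}

\begin{assumption}[selection]\label{sel_assump}
$\limsup_n\sup_f P_f(\hat c_n<c_n(f_+))\le\beta$, where $0<\beta<1-2\alpha$.
\end{assumption}

Ideal moment selection would use the true slackness where the inequality holds and treat it as binding elsewhere, which gives $c_n(f_+)$. Assumption \ref{sel_assump} admits this infeasible choice and any upper confidence bound for it. Assumption \ref{pad_assump} is modeled on \citet{as13}, who add a small constant to their critical value. I do not verify these conditions for particular bootstrap schemes.

The term $\eta_n$ leaves room for estimated weights. Suppose a statistic equals $Q_n+o_P(1)$ under $P_0$ and is at most $Q_n+o_P(1)$ uniformly over the alternatives. Moving the difference into $\hat c_n$ shows that its least favorable test satisfies Assumption \ref{lf_assump}, with $\alpha$ replaced by any larger number.

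\section{Local Power Results}\label{results_sec}

\subsection{Least Favorable Critical Values}

Let $\mathcal{K}$ be the set of bounded, compactly supported functions $k\ge0$ on $\mathbb{R}^d$ with $\int k^2=1$. Define
\begin{align*}
\Lambda(k)=\int\left(\int k(u)[1-\Psi(u-v)]\,du\right)_+^p dv,\qquad \Lambda=\sup_{k\in\mathcal{K}}\Lambda(k).
\end{align*}
Lemma \ref{loc_lemma} shows that $0<\Lambda<\infty$. Let $e_p=EZ_+^p$ for $Z$ standard normal, and put
\begin{align*}
r_n=n^{-\gamma/(2\gamma+d+2d/p)},\qquad
\kappa=\frac{p(2\gamma+d+2d/p)}{2\gamma},\qquad
a_*=\left(\frac{e_p|\Z|}{\Lambda}\right)^{1/\kappa}.
\end{align*}

\begin{theorem}\label{lf_thm}
Let $a>0$ and $\lambda=(a/a_*)^\kappa$.
\begin{itemize}
\item[(i)] If $a<a_*$, every sequence of CvM tests satisfying Assumption \ref{lf_assump} has
\begin{align*}
\limsup_{n\to\infty}\ \av E_{f_{z,ar_n}}\phi_n\le\lambda+2\alpha(1-\lambda)<1.
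\end{align*}
\item[(ii)] If $a>a_*$, there is a CvM test with one kernel, one bandwidth and the exact least favorable critical value such that $\inf_{f\in\mathcal{F}(ar_n)}E_f\phi_n\to1$. If $a\le a_*$ and $\lambda_0<\lambda$, there is a test of this kind with $\liminf_n\av E_{f_{z,ar_n}}\phi_n\ge\lambda_0$.
\end{itemize}
\end{theorem}

Thus $a_*r_n$ is the exact threshold for uniform consistency, and combining bandwidths or instrument shapes cannot lower it even by a constant factor. Below the threshold, the theorem gives the best average power to within $2\alpha$. In the quadratic case, the supremum $\Lambda$ can be computed. Let $B_t=\pi^{d/2}\Gamma(t+1)/\Gamma(t+1+d/2)$.

\begin{theorem}\label{epan_thm}
Suppose that $\Psi(u)=u'Vu/2$ with $V$ positive definite, and let
\begin{align*}
\rho^2=\frac{(d+4)p}{(d+4)p+2d}.
\end{align*}
Then $\Lambda$ is attained by $k(u)\propto(\rho^2-u'Vu/2)_+$, and
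\begin{align*}
\Lambda=\det(V/2)^{-(p+2)/4}\,\frac{B_1^pB_p}{B_2^{p/2}}\,\rho^{dp/2}\left(1-\frac{d\rho^2}{d+4}\right)^{p+d/2}.
\end{align*}
\end{theorem}

The resulting test against violations of depth $b$ integrates the instruments $x\mapsto(\rho^2b-(x-\tilde x)'V(x-\tilde x)/2)_+$ uniformly over $\tilde x$. For $d=1$ and $p=2$, $\rho^2=5/6$.

The next result shows that moment selection does not improve on $r_n$ if a fixed margin is added to the critical value.

\begin{theorem}\label{pad_thm}
There is a constant $C$, depending only on $d$, $p$, $\Psi$ and the error law, such that every sequence of CvM tests satisfying Assumption \ref{pad_assump} has
\begin{align*}
\limsup_{n\to\infty}\ \av E_{f_{z,ar_n}}\phi_n\le\alpha+Ca^\kappa/\eta.
\end{align*}
\end{theorem}

\subsection{Exceptional Contact Points}

A test can beat $r_n$ at a given contact point by concentrating $\mu_n$ there. The next theorem says how many points can be favored at once. It uses the packing dimension $\dim_P E$, which equals the infimum of $\sup_j\overline{\dim}_BE_j$ over countable covers $\{E_j\}$ of $E$, where $\overline{\dim}_B$ is upper box dimension \citep[Chapter 3]{f03}.

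\begin{theorem}\label{dim_thm}
Let $0<q\le d$ and $r_n(q)=n^{-\gamma/(2\gamma+d+2q/p)}$. Consider CvM tests with $\hat c_n=c_n(0)$.
\begin{itemize}
\item[(i)] If $0<b_n\le r_n(q)$ for large $n$, every sequence of such tests satisfies
\begin{align*}
\dim_P\Big\{z\in\Z:\liminf_{n\to\infty}E_{f_{z,b_n}}\phi_n>2\alpha\Big\}\le q.
\end{align*}
\item[(ii)] If $E\subseteq\Z$ and $\dim_PE<q$, there is a sequence of such tests with $E_{f_{z,r_n(q)}}\phi_n\to1$ for every $z\in E$.
\end{itemize}
\end{theorem}

When $b_n$ is any constant multiple of the KS rate, part (i) applies for every $q>0$. The contact points at which such a CvM test has limiting power above $2\alpha$ then form a set of packing dimension zero.

\subsection{Unknown Smoothness}

In \citet{a18}, the CvM test whose bandwidth uses knowledge of $\gamma$ is polynomially faster than those that integrate over bandwidths. A different measure removes all of this gap except a logarithm. Let $\Psi(u)=\|u\|^\gamma$ with $\gamma\in[\gamma_1,\gamma_2]$, where $0<\gamma_1<\gamma_2<\infty$, and mark dependence on $\gamma$ by a superscript. Put
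\begin{align*}
b_n(\gamma)=a\left[\frac{(\log n)^{2/p}}{n}\right]^{\gamma/(2\gamma+d+2d/p)}.
\end{align*}

\begin{theorem}\label{adapt_thm}
\begin{itemize}
\item[(i)] For each $\varepsilon>0$, there is an $a>0$ such that every sequence of CvM tests satisfying Assumption \ref{lf_assump} has
\begin{align*}
\limsup_{n\to\infty}\inf_{\gamma\in[\gamma_1,\gamma_2]}\av E_{f^\gamma_{z,b_n(\gamma)}}\phi_n\le2\alpha+\varepsilon.
\end{align*}
\item[(ii)] There is a sequence of level $\alpha$ CvM tests with a constant critical value such that, for $a$ large enough,
\begin{align*}
\inf_{\gamma\in[\gamma_1,\gamma_2]}\ \inf_{f\in\mathcal{F}^\gamma(b_n(\gamma))}E_f\phi_n\to1.
\end{align*}
\end{itemize}
\end{theorem}

The test in part (ii) uses normalized indicators of dyadic cubes and gives the same total mass to each scale.

\subsection{Moment Selection}

Let $\tilde r_n=n^{-\gamma/(2\gamma+d+d/p)}$. Fix a smooth, compactly supported $\chi:\mathbb{R}^d\to[0,1]$ that equals one on $\{\Psi\le1\}$, and define
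\begin{align*}
\tilde f_{z,b}(x)=-b\,\chi\big((x-z)/b^{1/\gamma}\big).
\end{align*}
These functions belong to $\mathcal{F}(b)$. If $\chi$ is dilated enough, they also belong to the smoothness classes of Section \ref{assump_sec}.

\begin{theorem}\label{sel_thm}
\begin{itemize}
\item[(i)] For each $\varepsilon>0$, there is an $a>0$ such that every sequence of CvM tests satisfying Assumption \ref{sel_assump} has
\begin{align*}
\limsup_{n\to\infty}\inf_{z\in\Z}E_{\tilde f_{z,a\tilde r_n}}\phi_n\le2\alpha+\beta+\varepsilon.
\end{align*}
\item[(ii)] For $a$ large enough, there is a sequence of feasible CvM tests that satisfies Assumption \ref{sel_assump}, with the supremum over all $f$, and has
\begin{align*}
\sup_{f\ge0}E_f\phi_n\to0,\qquad \inf_{f\in\mathcal{F}(a\tilde r_n)}E_f\phi_n\to1.
\end{align*}
\end{itemize}
\end{theorem}

For part (ii), divide $[0,1]^d$ into equal cubes with side of order $(a\tilde r_n)^{1/\gamma}$. Let $N$ be the number of cubes that contain observations, and let $t_j=-g_j'Y$, where $g_j$ is the normalized indicator of the $j$th such cube. The test uses
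\begin{align}\label{feasible_eq}
Q_n=\frac1N\sum_{j=1}^N(t_j)_+^p,\qquad
\hat c_n=\frac1N\sum_{j=1}^N\min\{(t_j)_+,\log n\}^p+\frac{C_*}{\sqrt N},
\end{align}
with a constant $C_*$ given in the proof. It rejects only when $\max_jt_j>\log n$, so it is not a competitor to the KS test. Its role is to show that the rate in part (i) is sharp.

Theorem \ref{sel_thm} is a minimax statement, and its least favorable alternatives change with $n$. It makes no claim about moment selection at a fixed distribution with an isolated contact point.

\section{Conclusion}\label{concl_sec}

In the model studied here, integrating rather than maximizing adds $2d/p$ to the denominator of the minimax exponent under least favorable critical values, and $d/p$ under ideal moment selection. No choice of instruments, weights or measure based on the covariates reduces these amounts. This proves the remark in \citet{a18} about other measures for the critical values considered here, and extends his minimax ranking to critical values that his assumptions exclude. I have not determined the sharp constant in Theorem \ref{sel_thm}, or whether $2\alpha$ can be replaced by $\alpha$ in the power bounds.

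\appendix

\section{Auxiliary Results}

Unless stated otherwise, $X$ is held fixed, so that $\mu=\mu_n$ is nonrandom and $P$ and $E$ refer to $\xi=(\xi_1,\ldots,\xi_n)'$. Constants $C$ may change from line to line. They never depend on $n$, $X$, $\mu$, $b$ or the critical value.

For a bounded measurable function $D$ on $\mathcal{G}$, let
\begin{align*}
Q[D]=\int(g'\xi+D(g))_+^p\,d\mu(g).
\end{align*}
Under $P_f$, $Q_n=Q[D]$ with $D(g)=-\sum_ig_if(X_i)$. Write $D_z$ for this function when $f=f_{z,b}$, and set
\begin{align*}
h=b^{1/\gamma},\qquad S=b\sqrt{nh^d}.
\end{align*}
Given a critical value $c$, let $\alpha_X=P(Q[0]>c)$. When $c=c_n(0)$, the mean of $\alpha_X$ over $X$ is at most $\alpha$.

I use four standard facts.
\begin{itemize}
\item[(F1)] Since the errors are sub-Gaussian, $\nu_t=\sup_n\sup_{g\in\mathcal{G}}E|g'\xi|^t$ is finite for all $t\ge0$. By Markov's inequality, $\nu_p/\alpha$ is a level $\alpha$ critical value for every CvM statistic.
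\item[(F2)] For $u\in\mathbb{R}^n$ and a Borel set $B$, $|P(\xi+u\in B)-P(\xi\in B)|\le\sqrt{\mathcal{I}}\|u\|$. Indeed, if $\pi$ is the density of $\xi$, the left side is at most $\int|u'\nabla\pi|\le\{E(u'\nabla\log\pi(\xi))^2\}^{1/2}$.
\item[(F3)] If $R$ and $L$ are nondecreasing in each $\xi_i$, then $P(R>x)P(L\ge y)\le P(R+L>x+y)$. This follows from Harris's inequality, which states that increasing events in independent real variables are nonnegatively correlated \citep{h60,epw67}.
\item[(F4)] Fix $\zeta>0$. Call $X$ \emph{regular} if every axis-parallel cube in $[0,1]^d$ with volume $v\ge n^{\zeta-1}$ contains between $(1-1/\log n)nv$ and $(1+1/\log n)nv$ observations. Then $X$ is regular with probability approaching one. To see this, apply Bernstein's inequality and a union bound to the polynomially many rectangles with corners on a grid of mesh $n^{-2}$, and sandwich each cube between two of them.
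\end{itemize}
In every application below, $h\to0$ and $h^d\ge n^{2\zeta-1}$ for a suitable $\zeta>0$ and large $n$. I assume from now on that this holds, that $n$ is large and that $X$ is regular. Irregular designs change unconditional probabilities by $o(1)$.

\begin{lemma}\label{harris_lemma}
For each $\varepsilon>0$, there is a $\tau>0$, depending only on $\varepsilon$, $p$ and $\mathcal{I}$, with the following property. If $D\ge0$, $s:\mathcal{G}\to[0,1]$ is measurable and $\bar s=\int s\,d\mu$, then, for every $c$,
\begin{align*}
P(Q[D-s]>c-\tau\bar s)\le(2+\varepsilon)P(Q[D]>c).
\end{align*}
\end{lemma}
\begin{proof}
The case $\bar s=0$ is trivial. By convexity, $y\mapsto y_+^p-(y-s)_+^p$ is nondecreasing. Hence both $Q[D-s]$ and $L=Q[D]-Q[D-s]$ are nondecreasing in each $\xi_i$. For $\delta\in(0,1)$ and $y\ge\delta$,
\begin{align*}
y_+^p-(y-s)_+^p\ge\delta^p-(\delta-s)_+^p\ge\delta^{p-1}\min\{s,\delta\}\ge\delta^ps.
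\end{align*}
Thus $L\ge\delta^p\bar sF$, where $F=\bar s^{-1}\int1\{g'\xi>\delta\}s\,d\mu$ lies in $[0,1]$. Symmetry and (F2) with $u=\delta g$ give $P(g'\xi>\delta)\ge1/2-\sqrt{\mathcal{I}}\delta$. Therefore $P(F\ge\delta)\ge EF-\delta\ge1/(2+\varepsilon)$ for small $\delta$. Set $\tau=\delta^{p+1}$ and apply (F3).
\end{proof}

\begin{lemma}\label{gain_lemma}
For each $\varepsilon>0$, there is a $C_\varepsilon$ such that, for all $D$, $c$, $\eta\ge0$ and measurable $s:\mathcal{G}\to(0,1]$,
\begin{align*}
P(Q[D]>c-\eta)\le(2+\varepsilon)\alpha_X+\frac{C_\varepsilon}{\bar s}\left[\eta+\int_{\{D>-s\}}(s+D_++D_+^p)\,d\mu\right].
\end{align*}
\end{lemma}
\begin{proof}
We have $Q[D]\le Q[-s]+H$, where $H=\int_{\{D>-s\}}[(g'\xi+D)_+^p-(g'\xi-s)_+^p]\,d\mu\ge0$. The integrand is at most $p(s+D_+)(|g'\xi|+D_+)^{p-1}$, so its mean is at most $C(s+D_++D_+^p)$. If $Q[D]>c-\eta$, then either $Q[-s]>c-\tau\bar s$ or $H+\eta>\tau\bar s$. Bound the first event by Lemma \ref{harris_lemma} and the second by Markov's inequality.
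\end{proof}

Choose positive constants with $\underline\psi\|u\|_\infty^\gamma\le\Psi(u)\le\overline\psi\|u\|_\infty^\gamma$, and choose $K$ with $\underline\psi K^\gamma\ge4$. Let $z(g)$ be the coordinatewise median of $X_1,\ldots,X_n$ with weights $g_i$, taking the smallest median in each coordinate. Say that $g$ is \emph{near} $z$ if $\|z-z(g)\|_\infty\le Kh$. A given $g$ is near a fraction at most $Ch^d$ of the points of $\Z$. Note also that $\|g\|_1\ge\|g\|=1$.

\begin{lemma}\label{loc_lemma}
\begin{itemize}
\item[(i)] $D_z(g)\le\big(b-\tfrac12\underline\psi\|z-z(g)\|_\infty^\gamma\big)\|g\|_1$. In particular, $D_z(g)\le-b\|g\|_1$ unless $g$ is near $z$.
\item[(ii)] If $D_z(g)>0$, then $\|g\|_1\le C\sqrt{nh^d}$. Hence $D_z\le CS$.
\item[(iii)] $0<\Lambda<\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the coordinate in which $z$ and $z(g)$ differ most. By the definition of a median, observations carrying at least half of the weight have $\|X_i-z\|_\infty\ge\|z-z(g)\|_\infty$. This gives (i).

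If $D_z(g)>0$, then $\sum_ig_i\Psi(X_i-z)<b\|g\|_1$. Since $\Psi(X_i-z)\ge4b$ when $\|X_i-z\|_\infty>Kh$, at least three quarters of the weight lies on the remaining observations. There are at most $Cnh^d$ of them, so (ii) follows from the Cauchy-Schwarz inequality.

The inner integral in $\Lambda(k)$ is at most the $L_2$ norm of $(1-\Psi)_+$. By the argument for (i), it is negative unless $v$ is within $K$ of the median of $k$. So $\Lambda<\infty$. A kernel supported close to the origin shows that $\Lambda>0$.
\end{proof}

\begin{lemma}\label{avg_lemma}
For each $\varepsilon>0$, there are $\delta>0$ and $C_\varepsilon$ such that, if $b\le\delta$, $0\le\eta\le\delta$ and $\Z'\subseteq\Z$ is measurable,
\begin{align*}
\av\big[1_{\Z'}(z)P(Q[D_z]>c-\eta)\big]\le2\alpha_X+\varepsilon+C_\varepsilon\av\left[1_{\Z'}(z)\int(D_z)_+^p\,d\mu\right].
\end{align*}
\end{lemma}
\begin{proof}
Apply Lemma \ref{gain_lemma} with $\varepsilon/3$ and the constant function $s=\underline\psi r^\gamma/4$, where $r$ is small. If $b\le s$, Lemma \ref{loc_lemma}(i) gives $D_z(g)\le-s$ whenever $\|z-z(g)\|_\infty>r$. Also, $s+D_++D_+^p\le2s+2s^{1-p}D_+^p$. The last term in Lemma \ref{gain_lemma} is therefore at most
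\begin{align*}
C_{\varepsilon/3}\left[\eta/s+2\mu\{g:\|z-z(g)\|_\infty\le r\}+2s^{-p}\int(D_z)_+^p\,d\mu\right].
\end{align*}
The middle term in brackets has average at most $Cr^d$. Choose $r$ so that it contributes at most $\varepsilon/3$, and then $\delta\le s$ so that the first term does too.
\end{proof}

\begin{lemma}\label{cube_lemma}
Let $\delta_0>0$ satisfy $\overline\psi\delta_0^\gamma\le1/2$. Let $g$ be the normalized indicator of a cube in $[0,1]^d$ that contains $z$ and has side in $[\delta_0h/2,\delta_0h]$. There is a constant $\delta_1>0$ such that, for all $f\le f_{z,b}$,
\begin{align*}
P(-g'Y\ge\delta_1S)\ge1-(\delta_1S)^{-2}.
\end{align*}
\end{lemma}
\begin{proof}
On the cube, $f\le-b/2$, and the cube contains at least a constant times $nh^d$ observations. So $-g'Y$ has mean at least $2\delta_1S$ for some $\delta_1>0$. Its variance is one, and Chebyshev's inequality applies.
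\end{proof}

When $\Psi(u)=\|u\|^\gamma$, the constants in Lemmas \ref{loc_lemma}--\ref{cube_lemma} can be chosen uniformly over $\gamma\in[\gamma_1,\gamma_2]$. Take $\underline\psi=1$, $K=4^{1/\gamma_1}$, $s=r^{\gamma_2}/4$ and $\delta_0=2^{-1/\gamma_1}/\sqrt d$.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{lf_thm}(i)]
Here $b=ar_n$, so $S^ph^d=a^\kappa$ and $S\to\infty$. I show that, along any sequence of regular designs, measures $\mu$ and critical values $c$,
\begin{align}\label{claim_eq}
\av P(Q[D_z]>c-\eta_n)\le\lambda+2\alpha_X(1-\lambda)+o(1).
\end{align}
Since the sequence is arbitrary, the $o(1)$ term is uniform. Setting $c=c_n(0)$ and integrating over $X$ then gives the result. It suffices to show that every subsequence has a further subsequence along which (\ref{claim_eq}) holds.

\medskip\noindent\emph{Step 1: classifying the instruments.}
Partition $\mathbb{R}^d$ into cubes of side $h$. Call a cube heavy if the instruments whose medians lie in it have $\mu$-mass greater than $h^{d/2}$. There are at most $h^{-d/2}$ heavy cubes. Let $\Z'$ be the set of $z\in\Z$ at sup-norm distance greater than $Kh$ from all of them. Then $|\Z\setminus\Z'|\le Ch^{d/2}\to0$.

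Let $\A$ be the set of $g$ such that $z(g)$ is not in a heavy cube and $b\|g\|_1\ge\sqrt S$. By Lemma \ref{loc_lemma}(i),
\begin{align}\label{rest_eq}
(D_z(g))_+\le\sqrt S\cdot1\{g\text{ near }z\}\qquad\text{for }g\notin\A,\ z\in\Z'.
\end{align}
For $g\in\A$, define
\begin{align*}
I(g)=\{i:\|X_i-z(g)\|_\infty\le2Kh,\ g_i\le1/\log n\},\qquad g_i^\circ=g_i1\{i\in I(g)\}.
\end{align*}
A ball of radius $4Kh$ meets a bounded number of cubes. Hence, for every $i$ and every $g\in\A$,
\begin{align}\label{overlap_eq}
\mu\{\tilde g\in\A:i\in I(\tilde g)\}\le Ch^{d/2},\qquad
\mu\{\tilde g\in\A:I(\tilde g)\cap I(g)\ne\emptyset\}\le Ch^{d/2}.
\end{align}
Pass to a subsequence along which $\int_\A\|g^\circ\|^p\,d\mu$ converges to some $A\in[0,1]$.

\medskip\noindent\emph{Step 2: the average signal.}
Let $G_z=\int_\A(D_z)_+^p\,d\mu$. I claim that
\begin{align}\label{signal_eq}
\av G_z\le\lambda e_pA+o(1).
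\end{align}
Fix $g\in\A$. Only points $z$ such that $g$ is near $z$ contribute, and the following estimates are uniform over such pairs. Observations with $\|X_i-z(g)\|_\infty>2Kh$ have $f_{z,b}(X_i)>0$, so removing them can only increase $D_z(g)$. Observations with $g_i>1/\log n$ have total weight at most $\log n\sum_ig_i^2=\log n$, so they contribute at most $b\log n=o(1)$. Thus
\begin{align*}
D_z(g)\le b\sum_ig_i^\circ\big[1-\Psi((X_i-z)/h)\big]+o(1).
\end{align*}
Partition $[0,1]^d$ into cubes $B$ of side $\ell\sim h/\log n$. Define $k(u)=h^{d/2}n^{-1/2}\ell^{-d}\sum_{X_i\in B}g_i^\circ$ for $hu\in B$, and $k(u)=0$ for $hu\notin[0,1]^d$. By the Cauchy-Schwarz inequality and regularity,
\begin{align*}
\int k^2=\sum_B\frac{1}{n\ell^d}\Big(\sum_{X_i\in B}g_i^\circ\Big)^2\le(1+1/\log n)\|g^\circ\|^2.
\end{align*}
Replacing $\Psi((X_i-z)/h)$ by the average of $\Psi((x-z)/h)$ over the cube containing $X_i$ turns the main term in the bound on $D_z(g)$ into $S\int k(u)[1-\Psi(u-z/h)]\,du$. We have $b\|g^\circ\|_1\le b|I(g)|^{1/2}\le CS$, and $\Psi$ is bounded and uniformly continuous on bounded sets. So both expressions are $O(S)$ and they differ by $o(S)$. Integrating over the points $z$ for which $g$ is near $z$, and using the homogeneity of $\Lambda(\cdot)$, gives
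\begin{align*}
\int_\Z(D_z(g))_+^p\,dz\le S^ph^d\big[\Lambda\|g^\circ\|^p+o(1)\big].
\end{align*}
Since $S^ph^d\Lambda/|\Z|=\lambda e_p$, this proves (\ref{signal_eq}).

If $A=0$, then (\ref{rest_eq}) and (\ref{signal_eq}) give $\av[1_{\Z'}\int(D_z)_+^p\,d\mu]\le Ch^dS^{p/2}+o(1)\to0$. By Lemma \ref{avg_lemma}, the left side of (\ref{claim_eq}) is then at most $\min\{1,2\alpha_X\}+o(1)$, which implies (\ref{claim_eq}). Assume from now on that $A>0$. Write $Q[0]=R+L$, where
\begin{align*}
R=\int_{\mathcal{G}\setminus\A}(g'\xi)_+^p\,d\mu,\qquad L=\int_\A(g'\xi)_+^p\,d\mu.
\end{align*}

\medskip\noindent\emph{Step 3: under the alternative, $G_z$ replaces $L$.}
For $z\in\Z'$, I claim that
\begin{align}\label{alt_eq}
Q[D_z]\le R+G_z+\Delta_z,\qquad \Delta_z\ge0,\qquad\av[1_{\Z'}E\Delta_z]\to0.
\end{align}
There are four cases for the integrand $(g'\xi+D_z(g))_+^p$.
\begin{itemize}
\item If $g\notin\A$ is not near $z$, it is at most $(g'\xi)_+^p$.
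\item If $g\notin\A$ is near $z$, its mean is at most $CS^{p/2}$, by (\ref{rest_eq}).
\item If $g\in\A$ is not near $z$, it is at most $(g'\xi-\sqrt S)_+^p$, whose mean is at most $\nu_{p+1}/\sqrt S$.
\item If $g\in\A$ is near $z$, it is at most $(D_z)_+^p+p|g'\xi|(|g'\xi|+CS)^{p-1}$, by Lemma \ref{loc_lemma}(ii).
\end{itemize}
The errors therefore have average mean at most $C(h^dS^{p/2}+S^{-1/2}+h^dS^{p-1})$, which tends to zero.

\medskip\noindent\emph{Step 4: a lower bound for $L$.}
I claim that, for every $\delta>0$,
\begin{align}\label{null_eq}
P(L\ge e_pA-\delta)\ge1/2-o(1).
\end{align}
Let $U_g=(g^\circ)'\xi$, $\bar U_g=(g-g^\circ)'\xi$, $J(u)=pu^{p-1}1\{u>0\}$ and $J_g=J(U_g)-EJ(U_g)$. By convexity,
\begin{align}\label{three_eq}
L\ge\int_\A(U_g)_+^p\,d\mu+\int_\A J_g\bar U_g\,d\mu+\int_\A[EJ(U_g)]\bar U_g\,d\mu.
\end{align}
Since $\max_ig_i^\circ\le1/\log n$, the Lindeberg theorem and (F1) give $E(U_g)_+^p=e_p\|g^\circ\|^p+o(1)$ uniformly over $g\in\A$. The variables $U_g$ and $U_{\tilde g}$ are independent when $I(g)$ and $I(\tilde g)$ are disjoint. By (\ref{overlap_eq}), the first term in (\ref{three_eq}) has variance $O(h^{d/2})$, so it converges in probability to $e_pA$.

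The second term has second moment $\int_\A\int_\A E[J_gJ_{\tilde g}\bar U_g\bar U_{\tilde g}]\,d\mu(\tilde g)\,d\mu(g)$. Pairs with overlapping index sets contribute $O(h^{d/2})$. For a disjoint pair, expand $\bar U_g\bar U_{\tilde g}$ into terms $g_i\tilde g_j\xi_i\xi_j$ with $i\notin I(g)$ and $j\notin I(\tilde g)$. Since $J_g$ and $J_{\tilde g}$ are centered, a term contributes nothing unless $j\in I(g)$ and $i\in I(\tilde g)$. Hence
\begin{align*}
\big|E[J_gJ_{\tilde g}\bar U_g\bar U_{\tilde g}]\big|
=\Big|E\Big[J_g\sum_{j\in I(g)}\tilde g_j\xi_j\Big]\,E\Big[J_{\tilde g}\sum_{i\in I(\tilde g)}g_i\xi_i\Big]\Big|
\le C\Big(\sum_{i\in I(\tilde g)}g_i^2\Big)^{1/2}.
\end{align*}
By Jensen's inequality and (\ref{overlap_eq}), the integral of this bound over $\tilde g$ is $O(h^{d/4})$. So the second term in (\ref{three_eq}) is $o_P(1)$. The third term is linear in $\xi$, and by symmetry it is nonnegative with probability at least $1/2$. This proves (\ref{null_eq}).

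\medskip\noindent\emph{Step 5: conclusion.}
Both $R$ and $L$ are nondecreasing in $\xi$. By (F3) and (\ref{null_eq}),
\begin{align*}
\pi_1:=P(R>c-e_pA+\delta)\le2\alpha_X+o(1).
\end{align*}
By (\ref{signal_eq}) and Markov's inequality,
\begin{align*}
\pi_2:=\av1\{G_z\ge e_pA-2\delta\}\le\lambda_\delta+o(1),\qquad \lambda_\delta=\frac{\lambda e_pA}{e_pA-2\delta},
\end{align*}
and $0<\lambda_\delta<1$ for small $\delta$. Draw $z$ uniformly from $\Z$, independently of $\xi$. By (\ref{alt_eq}), outside an event of vanishing probability, $Q[D_z]>c-\eta_n$ implies $R+G_z>c-\delta$. This in turn implies one of the two events above, and those events are independent. So the left side of (\ref{claim_eq}) is at most
\begin{align*}
\pi_1+(1-\pi_1)\pi_2+o(1)\le\lambda_\delta+(1-\lambda_\delta)\pi_1+o(1)\le\lambda_\delta+2\alpha_X(1-\lambda_\delta)+o(1).
\end{align*}
Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lf_thm}(ii)]
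Expectations in this proof are unconditional. Take $k\in\mathcal{K}$ and a closed cube $\Z_0\subset(0,1)^d$, concentric with $\Z$, such that $0<|\Z_0|<a^\kappa\Lambda(k)/e_p$. Recall that $a^\kappa\Lambda/e_p=\lambda|\Z|$. If $a>a_*$, we can therefore arrange that $\Z$ lies in the interior of $\Z_0$. If $a\le a_*$, we can arrange that $\Z_0\subset\Z$ and $|\Z_0|\ge\lambda_0|\Z|$. Let
\begin{align*}
H(x)=-\frac{1}{\sqrt{nh^d}}\sum_iY_ik((X_i-x)/h),\qquad T=\frac{1}{|\Z_0|}\int_{\Z_0}H(x)_+^p\,dx.
\end{align*}
This is a CvM statistic multiplied by a function of $X$. Reject when $T$ exceeds its $1-\alpha$ quantile under $P_0$.

Since $nh^d\to\infty$, Rosenthal's inequality bounds each moment of $H(x)-EH(x)$ uniformly in $x$, under $P_0$ and under all the $f_{z,b}$. Under $P_0$, the pair $(H(x),H(\tilde x))$ is asymptotically standard bivariate normal for distinct $x,\tilde x\in\Z_0$. By dominated convergence, $E_0T\to e_p$ and $E_0T^2\to e_p^2$. So the critical value converges to $e_p$.

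Under $f_{z,b}$, we have $EH(x)=S\int k(u)[1-\Psi(u-(z-x)/h)]\,du$. This is positive only on a cube of side $O(h)$ around $z$, and the integral of $(EH(x))_+^p$ over that cube is $a^\kappa\Lambda(k)$. The $L_p$ norm of $H-EH$ on the cube is $O_P(h^{d/p})$. By Minkowski's inequality,
\begin{align*}
T\ge a^\kappa\Lambda(k)/|\Z_0|-o_P(1),
\end{align*}
uniformly over $z$ in compact subsets of the interior of $\Z_0$. The constant exceeds $e_p$, so power tends to one uniformly on such sets. Since $T$ is nonincreasing in $Y$, the same is true for all $f\le f_{z,b}$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{epan_thm}]
The substitution $u\mapsto(V/2)^{1/2}u$, with $k$ rescaled to keep $\int k^2=1$, reduces the problem to $\Psi(u)=\|u\|^2$ and produces the factor $\det(V/2)^{-(p+2)/4}$. Let $M=\int k$. Translate $k$ so that $k/M$ has mean zero, and let $w=\int\|u\|^2k/M$. The inner integral in $\Lambda(k)$ equals $M(1-w-\|v\|^2)$. Since $B_t=\int(1-\|v\|^2)_+^t\,dv$,
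\begin{align*}
\Lambda(k)=M^p(1-w)_+^{p+d/2}B_p.
\end{align*}
Let $r^2=w(d+4)/d$ and $k_r(u)=(1-\|u\|^2/r^2)_+$. By the Cauchy-Schwarz inequality,
\begin{align*}
r^{d/2}\sqrt{B_2}\ge\int kk_r\ge M(1-w/r^2)=\frac{4M}{d+4}=\frac{MB_2}{B_1}.
\end{align*}
The density proportional to $k_r$ has second moment $r^2(1-B_2/B_1)=w$, and $k\propto k_r$ gives equality throughout. It remains to maximize $w^{dp/4}(1-w)^{p+d/2}$. The maximizer is $w=dp/[(d+4)p+2d]$, which gives $r=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pad_thm}]
Let $b=ar_n$ and $\tilde D_z(g)=-\sum_ig_i(f_{z,b}(X_i))_+$, so that $0\le D_z-\tilde D_z\le b\|g\|_1$. The variable $Q[\tilde D_z]$ is the statistic under the null $(f_{z,b})_+$, and it exceeds the corresponding oracle critical value with unconditional probability at most $\alpha$. Outside this event and the event in Assumption \ref{pad_assump}, rejection requires $Q[D_z]-Q[\tilde D_z]>\eta$. By Markov's inequality, it suffices to show that
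\begin{align*}
\av E(Q[D_z]-Q[\tilde D_z])\le Ca^\kappa+o(1)
\end{align*}
uniformly over regular designs.

Fix $g$ and $r>0$, and consider $(g'\xi+D_z)_+^p-(g'\xi+\tilde D_z)_+^p$. If $g$ is near $z$, its mean is at most $CS^p$, so these points $z$ contribute at most $Ch^dS^p=Ca^\kappa$. If $Kh<\|z-z(g)\|_\infty\le r$, its mean is at most $\nu_p$, so these points contribute at most $Cr^d$. For the remaining $z$ and large $n$, Lemma \ref{loc_lemma}(i) shows that the difference vanishes unless $g'\xi>\underline\psi r^\gamma\|g\|_1/4$. In that case it is at most
\begin{align*}
p(g'\xi)^{p-1}b\|g\|_1\le Cbr^{-\gamma}(g'\xi)_+^p.
\end{align*}
Let $n\to\infty$ and then $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim_thm}]
Power is nondecreasing in $b$, so we may take $b=r_n(q)$. Then $S^p=h^{-q}$.

(i) The set in the statement is covered by the sets
\begin{align*}
E_j=\{z\in\Z:E_{f_{z,r_n(q)}}\phi_n\ge2\alpha+1/j\text{ for all }n\ge j\},\qquad j=1,2,\ldots
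\end{align*}
Let $z_1,\ldots,z_M\in E_j$ have pairwise sup-norm distances greater than $2Kh$. Each $g$ is near at most one of them. Let $s(g)=\min\{1,b\|g\|_1\}$. By Lemma \ref{loc_lemma}, $D_z(g)\le-s(g)$ unless $g$ is near $z$, and always $D_z(g)\le\min\{b\|g\|_1,CS\}$. Considering separately the cases $b\|g\|_1\le1$ and $b\|g\|_1>1$ gives $s+(D_z)_++(D_z)_+^p\le CS^ps$. Lemma \ref{gain_lemma} with $\eta=0$ now yields
\begin{align*}
\frac1M\sum_{l=1}^MP(Q[D_{z_l}]>c_n(0))\le(2+\varepsilon)\alpha_X+\frac{C_\varepsilon S^p}{M}.
\end{align*}
Take $\varepsilon=1/(3j)$, and let $n\ge j$ be so large that $X$ is irregular with probability at most $1/(3j)$. Integrating over $X$ gives $M\le3jC_\varepsilon h^{-q}$. The ratio of successive values of $h$ tends to one, so $\overline{\dim}_BE_j\le q$.

(ii) We may assume that $E$ is nonempty. Write $E=\bigcup_{j\ge1}E_j$ with $E_j$ nonempty and $\overline{\dim}_BE_j<q$. Partition $[0,1]^d$ into equal cubes with side in $[\delta_0h/2,\delta_0h]$. The number $N_j$ of cubes that meet $E_j$ is $o(h^{-q})$. For each $j$, place mass $2^{-j}/N_j$ on the normalized indicator of each of these cubes, and use the critical value $\nu_p/\alpha$. If $z\in E_j$, Lemma \ref{cube_lemma} gives $Q_n\ge2^{-j}(\delta_1S)^p/N_j$ with probability approaching one. This bound tends to infinity.
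\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt_thm}]
At $b=b_n(\gamma)$, we have $S^ph^d=a^\kappa\log n$, where $\kappa=\kappa(\gamma)\ge1$.

(i) Let $a\le1$. The width $h(\gamma)=b_n(\gamma)^{1/\gamma}$ is continuous in $\gamma$, and $h(\gamma_2)/h(\gamma_1)$ grows polynomially in $n$. For large $n$, we can thus choose $N\ge C^{-1}\log n$ values of $\gamma$ with widths $h_j=2^jh(\gamma_1)$, where $C$ does not depend on $a$. Index the other quantities by $j$ as well.

Fix $g$ and let $x_j=\|g\|_1/(nh_j^d)^{1/2}$. By Lemma \ref{loc_lemma}, $(D_z^j(g))_+$ is at most $S_jx_j$, vanishes outside a fraction $Ch_j^d$ of $\Z$, and vanishes everywhere unless $x_j\le C$. The $x_j$ form a geometric sequence, so
\begin{align*}
\frac1N\sum_{j=1}^N\av(D_z^j(g))_+^p\le\frac{Ca\log n}{N}\sum_{j=1}^Nx_j^p1\{x_j\le C\}\le Ca.
\end{align*}
Apply Lemma \ref{avg_lemma} with $\varepsilon/2$ and $\Z'=\Z$ for each $j$, average over $j$ and integrate over $X$. The power averaged over $j$ and $z$ is at most $2\alpha+\varepsilon/2+C_\varepsilon a+o(1)$. Choose $a$ small.

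(ii) For $j=1,\ldots,\lfloor\log_2n\rfloor$, spread mass $1/\lfloor\log_2n\rfloor$ equally over the normalized indicators of the dyadic cubes of side $2^{-j}$ that contain observations. Use the critical value $\nu_p/\alpha$. For large $n$ and any $\gamma$ and $z$, one of these cubes satisfies the conditions of Lemma \ref{cube_lemma}, and its mass is at least $C^{-1}h^d/\log n$. Hence $Q_n\ge C^{-1}a^\kappa$ with probability approaching one, uniformly over the alternatives. This exceeds $\nu_p/\alpha$ for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sel_thm}]
With $b=a\tilde r_n$, we have $S^ph^{d/2}=a^{\tilde\kappa}$, where $\tilde\kappa=p(2\gamma+d+d/p)/(2\gamma)$.

(i) Constants may now depend on $\chi$. Choose $M\ge C^{-1}h^{-d}$ points $z_l\in\Z$ such that the functions $\tilde f_{z_l,b}$ have disjoint supports. Each has positive part zero, so they share the oracle critical value $c=c_n(0)$. Let $v_l\in\mathbb{R}^n$ have entries $-\tilde f_{z_l,b}(X_i)\ge0$. These vectors are orthogonal, and $\|v_l\|\le C_0S$ for a constant $C_0$. Under the $l$th alternative, $Q_n=Q[D_l]$ with $D_l(g)=g'v_l\in[0,C_0S]$.

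For $\delta\in(0,1)$, let
\begin{align*}
u=\frac{\delta}{C_0S\sqrt M}\sum_{l=1}^Mv_l,\qquad s(g)=g'u.
\end{align*}
Then $\|u\|\le\delta$ and $0\le s\le1$. The variable $Q[s]$ is $Q[0]$ evaluated at $\xi+u$. Lemma \ref{harris_lemma}, with $D=s$ and $\delta$ in place of $\varepsilon$, and (F2) give
\begin{align*}
P(Q[0]>c-\tau\bar s)\le(2+\delta)P(Q[s]>c)\le(2+\delta)(\alpha_X+\sqrt{\mathcal{I}}\delta).
\end{align*}
On the other hand, $Q[D_l]\ge Q[0]$, and the mean value theorem gives
\begin{align*}
\frac1M\sum_lE(Q[D_l]-Q[0])\le\frac{CS^{p-1}}{M}\int\sum_lD_l\,d\mu\le\frac{CS^p}{\delta\sqrt M}\,\bar s\le\frac{Ca^{\tilde\kappa}}{\delta}\,\bar s.
\end{align*}
If $Q[D_l]>c$, then $Q[0]>c-\tau\bar s$ or $Q[D_l]-Q[0]>\tau\bar s$. The second event has probability zero if $\bar s=0$, and otherwise Markov's inequality applies. Thus
\begin{align*}
\frac1M\sum_lP(Q[D_l]>c)\le(2+\delta)(\alpha_X+\sqrt{\mathcal{I}}\delta)+\frac{Ca^{\tilde\kappa}}{\delta\tau}.
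\end{align*}
Integrate over $X$ and add $\beta+o(1)$ for the event $\hat c_n<c$. Choose $\delta$ small, and then $a$ small.

(ii) Use (\ref{feasible_eq}) with cubes of side in $[\delta_0h/2,\delta_0h]$ and $C_*=\sqrt{\nu_{2p}}(\alpha^{-1/2}+\beta^{-1/2})$. Since $N\le n$ and the errors are sub-Gaussian, the event $\Omega=\{\max_jg_j'\xi\le\log n\}$ has probability approaching one. If $f\ge0$, then $t_j\le g_j'\xi$, so the test accepts on $\Omega$. This proves the claim about size.

For arbitrary $f$, let $\tilde t_j$ and $\tilde Q$ be computed from $f_+$ with the same errors. Then $\tilde t_j\le\min\{t_j,g_j'\xi\}$, so $\hat c_n\ge\tilde Q+C_*/\sqrt N$ on $\Omega$. Given $X$, the $\tilde t_j$ are independent, and $\tilde Q$ has variance at most $\nu_{2p}/N$. Take $c_n(f_+)$ to be its conditional $1-\alpha$ quantile. By Chebyshev's inequality,
\begin{align*}
c_n(f_+)\le E\tilde Q+\sqrt{\frac{\nu_{2p}}{\alpha N}},\qquad
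P\left(\tilde Q<E\tilde Q-\sqrt{\frac{\nu_{2p}}{\beta N}}\right)\le\beta.
\end{align*}
Hence $P(\hat c_n<c_n(f_+))\le\beta+P(\Omega^c)$, which verifies Assumption \ref{sel_assump}.

Finally, let $f\in\mathcal{F}(b)$. By Lemma \ref{cube_lemma}, some $t_j$ is at least $\delta_1S$ with probability approaching one, uniformly in $f$. Since $N\le Ch^{-d}$, on this event
\begin{align*}
N(Q_n-\hat c_n)\ge(\delta_1S)^p-(\log n)^p-C_*\sqrt N\ge(\delta_1^pa^{\tilde\kappa}-CC_*)h^{-d/2}-(\log n)^p.
\end{align*}
For $a$ large enough, this is positive for all large $n$.
\end{proof}

\end{document}
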